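# Private Set Intersection on a Ring: The Optimal Linear Cost for Any Number of Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ring setup of Meel and Ulukus, in which $N$ entities intersect private subsets of a $K$-element alphabet with zero error and perfect privacy. Each non-leader entity has $n$ non-colluding databases. The known scheme sends $2NK$ symbols for every $n$. We determine the optimal cost of linear schemes, i.e., one-pass schemes with affine processing and a fixed linear decoder that work for sets of all sizes. As $K\to\infty$, the optimal cost per element, over any finite field, is

$$\rho(N,n)=\min_{n=n_1\ge n_2\ge\cdots\ge n_{N+1}=2}\ \sum_{i=1}^N\frac{n_i}{n_i-n_{i+1}+1}.$$

We also determine the full tradeoff among the $N$ hops. The cost is below $2N$ as soon as $n=3$, and it tends to $N$ as $n\to\infty$. No scheme, linear or not, uses fewer than $N$ bits per element. For linear schemes, exponentially many databases in $N$ are necessary and sufficient to save a constant fraction of the cost. Finally, for optimization with feasible set privacy, we find the optimal query cost of linear search schemes when the level sets of the objective are large.

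## 1 Introduction

In distributed optimization with feasible set privacy (DOFSP), several entities optimize a public function over the intersection of their private feasible sets. Meel and Ulukus [1] formulated this problem and solved it on a ring. The leader splits its incidence vector into two additive shares, which travel around the ring through two non-colluding databases of each entity. Each database multiplies its share by the local incidence vector and masks the result. This gives private set intersection (PSI) with $2NK$ symbols, and a DOFSP scheme that examines the alphabet from the best function value to the worst. As noted in [1], additional databases do not reduce the cost of these schemes. No lower bound is given there.

When only the download is counted, additional databases are known to help. This holds for PSI in the star setup [2, 3], for secure entrywise products [4], and for homomorphic secret sharing [5]. The tension between download and upload has been studied for matrix multiplication [6]. On a ring the two cannot be separated, because what one entity sends is the upload of the next. The shares must stay short through $N-1$ multiplications, with no communication among the databases of an entity. Shares are also updated without communication in [7], for general automata on unbounded inputs.

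The usual way to shorten shares is to pack $\ell$ entries into one polynomial [8]. On the ring, every entity then raises the degree by $\ell-1$. Decoding needs $N(\ell-1)+2\ge 2\ell$ shares, so nothing is gained.

We show that the factor $2$ can nevertheless be removed. In our scheme, one pad protects a group of entries held by different databases. At every hop the entries are regrouped, and several old pads are merged into one new pad. The merging rule is the delivery rule of coded caching, due to Maddah-Ali and Niesen [9], applied to pads instead of files. We nest it over a decreasing sequence of sets of databases. Each step is a local share conversion in the sense of [10].

For the converse, we extract from any linear scheme a non-increasing sequence of integers for each alphabet element. These integers are defined through Krylov spaces, as are the controllability indices of a linear system [11]. We then prove that the costs of different elements add up. This last inequality is an analogue of the bounds for sharing several secrets [12, 13], and its proof uses the coupling by exponential clocks known from randomized rounding [14].

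Our contributions are the following:

- We characterize the per-hop costs of linear PSI schemes on the ring, for all $N$, all $n$ and every finite field. The converse holds for every $K$. The scheme works on blocks of $n!$ elements.
- We show that the best linear saving over $2N$ is $\Theta(\min\{N,\log n\})$ symbols per element for $n\ge3$ and large $K$. As $n\to\infty$, our binary scheme is optimal among all schemes.
- For DOFSP with large level sets, we replace the coefficient $2(N-1)$ in the query cost of [1] by $\rho(N-1,n)$, and show that no linear search scheme does better.

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 contain the PSI scheme and the converse. Section 6 treats DOFSP, and Section 7 concludes.

**Notations:** We write $[n]=\{1,\ldots,n\}$ and $[a:b]=\{a,\ldots,b\}$. The entrywise product is $\circ$, the $k$th unit vector is $e_k$, and the all-ones vector is $\mathbf 1$. For a set $J$, we abbreviate $J\cup\{k\}$ and $J\setminus\{k\}$ by $J+k$ and $J-k$.

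## 2 Problem Formulation

### 2.1 Ring Setup

There are $N\ge2$ entities. Entity $E_i$ holds a subset of $[K]$ with incidence vector $X_i\in\{0,1\}^K$, and $X_\cap=X_1\circ\cdots\circ X_N$. The leader $E_1$ has private randomness $S_1$. Every other entity $E_i$ has $n\ge2$ non-colluding databases, each storing $X_i$ and common randomness $S_i$. (Our $n$ is $N_{eff}$ in [1].) The $S_i$ take finitely many values and are independent of each other and of the sets.

The databases numbered $j$ form *lane* $j$. The leader sends $Q_{1,j}$, a function of $(X_1,S_1)$, to database $j$ of $E_2$. For $i\ge2$, database $j$ of $E_i$ computes $Q_{i,j}$ from $(Q_{i-1,j},X_i,S_i)$. It sends this to database $j$ of $E_{i+1}$, or to $E_1$ if $i=N$.

We call $Q_i=(Q_{i,1},\ldots,Q_{i,n})$ *hop* $i$. Each message is a fixed-length vector over $\mathbb F_q$. Hop $i$ has $d_i$ symbols in total, and the communication cost is $d_1+\cdots+d_N$.

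A PSI scheme has output $X_\cap$ and satisfies

$$[\text{reliability}]\quad \text{the output is a function of }(X_1,S_1,Q_N),\tag{1}$$

$$[\text{privacy against }E_1]\quad \text{the law of }(S_1,Q_N)\text{ depends only on }X_1\text{ and the output},\tag{2}$$

$$[\text{privacy against a database}]\quad \text{the law of each }Q_{i,j},\ i<N,\text{ does not depend on the sets}.\tag{3}$$

We require these conditions for all tuples of sets. In [1], the set sizes are public and the intersection is non-empty. However, the ring primitives there are run on parts of the alphabet, where neither fact is available.

### 2.2 Linear Schemes

**Definition 1 (Linear PSI scheme).** A PSI scheme is linear if

$$Q_{i,j}=\Phi_{i,j}(X_i,S_i)\,Q_{i-1,j}+\psi_{i,j}(X_i,S_i),\qquad i\in[2:N],\ j\in[n],\tag{4}$$

and, for a fixed matrix $D$, the output equals

$$D\,Q_N+\delta(X_1,S_1).\tag{5}$$

The leader's encoder, the matrices $\Phi_{i,j}$ and the vectors $\psi_{i,j},\delta$ may be arbitrary functions of their arguments.

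In DOFSP, the objective partitions $[K]$ into level sets $\mathcal I_1,\ldots,\mathcal I_T$, ordered from best to worst, with sizes $\mu_1,\ldots,\mu_T$. Let $\mathcal I_R$ be the first level set that meets the intersection. The solution set $\mathcal P^*$ is the part of the intersection in $\mathcal I_R$. If the intersection is empty, put $\mathcal P^*=\emptyset$ and $R=\infty$.

**Definition 2 (Linear search scheme).** A linear search scheme runs rounds $r=1,\ldots,\min\{R,T\}$, each of which is one pass around the ring.

- The leader's queries are functions of $(X_1,S_1)$, and each database acts as in (4) on all symbols it has received so far.
- After round $r$, a decoder of the form (5), applied to all answers so far, returns either $X_\cap(\mathcal I_r)$ or its number of ones.
- The search may be followed by a final exchange between $E_1$ and $E_N$.

Conditions (1) and (2) must hold with output $\mathcal P^*$. The databases see when the search stops, so the law of a database's view may depend on $R$ and its own set, but on nothing else.

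The ring PSI scheme of [1] is linear. Its ring DOFSP scheme is a linear search scheme, apart from shortcuts in round $T$ that use non-emptiness.

## 3 Main Results

A *profile* for $N\geq1$ hops is a sequence of integers $\mathbf n=(n_1,\ldots,n_{N+1})$ with $n=n_1\ge\cdots\ge n_{N+1}=2$. Define

$$\rho_i(\mathbf n)=\frac{n_i}{n_i-n_{i+1}+1},\qquad \rho(N,n)=\min_{\mathbf n}\sum_{i=1}^N\rho_i(\mathbf n).$$

**Theorem 1.** *Let $N,n\ge2$, and let $\mathbb F_q$ be any finite field.*

*(a) For every profile $\mathbf n$ and every $K$ divisible by $n!$, there is a linear PSI scheme with $d_i=\rho_i(\mathbf n)K$ for all $i$.*

*(b) For every $K$ and every linear PSI scheme, $(d_1,\ldots,d_N)/K$ is coordinatewise at least a convex combination of the vectors $(\rho_1(\mathbf n),\ldots,\rho_N(\mathbf n))$.*

*Hence, as $K\to\infty$, the achievable per-hop costs of linear schemes are exactly those allowed by (b). For every $K$, the least total cost $C_{lin}$ of a linear PSI scheme satisfies*

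$$\rho(N,n)K\le C_{lin}\le\rho(N,n)K+N\,n!.\tag{6}$$

For $N=2$, the optimal linear upload–download tradeoff is thus the lower convex envelope of the points $\left(\frac n{n-a},\frac{a+1}a\right)$, $a\in[n-1]$.

**Corollary 1.** *For all $N,n\ge2$,*

$$2N-\ln(n-1)\ \le\ N+\frac{N}{(n-1)^{1/N}}\ \le\ \rho(N,n)\ \le\ 2N-\tfrac12\min\{N,\lfloor\log_3n\rfloor\}.$$

*If $n\ge2^N$, then also $\rho(N,n)\le N+N/(\lfloor n^{1/N}\rfloor-1)$.*

Fix $\epsilon\in(0,1)$. By Corollary 1, a linear scheme of cost $(2-\epsilon)NK$ needs $n>e^{\epsilon N}$ databases, and $n=2^{O(N)}$ suffices for large $K$.

**Theorem 2.** *Every PSI scheme on the ring, linear or not, sends at least $NK$ bits. This remains true for any number of passes on a fixed schedule, even if $E_1$ may also send messages to $E_N$.*

Therefore, as $K\to\infty$ and then $n\to\infty$, the optimal cost over all schemes is exactly $N$ bits per element. This is half the cost of the PSI scheme of [1] run over $\mathbb F_2$.

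**Theorem 3.** *Consider a DOFSP instance with optimum in $\mathcal I_R$, and let $m=\mu_1+\cdots+\mu_R$. The implied constants below depend only on $N$ and $n$.*

*(a) For every prime $q>\max_r\mu_r$, there is a linear search scheme with total cost at most $\rho(N-1,n)\,m+2\mu_R+O(R)$ symbols.*

*(b) There is a binary linear search scheme with total cost at most $\rho(N,n)\,m+O(R)$ bits, and never more than $2Nm$ bits.*

*(c) Every linear search scheme sends at least $\rho(N-1,n)\,m$ symbols as queries, i.e., on hops $1,\ldots,N-1$.*

For $R<T$, the cost in [1, Theorem 2] can be written as $2(N-1)m+2\mu_R+2R$ symbols of the field in (a). The $O(R)$ terms are negligible when the level sets are large. This is the case, with high probability, for the random objective of [1] with a fixed range and $K\to\infty$.

Theorem 1(a) and Corollary 1 are proved in Section 4, Theorems 1(b) and 2 in Section 5, and Theorem 3 in Section 6.

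## 4 PSI on the Ring: Achievability

We start with an example in which every hop costs less than two bits per element.

**Example 1.** Let $N=2$, $n=5$, $K=12$ and $q=2$. Name the elements by the ordered pairs $(a,b)$ of distinct members of $[4]$. Write $x_{ab}$ and $y_{ab}$ for the entries of $X_1$ and $X_2$.

The leader draws uniform bits $h_1,\ldots,h_4$. Database $a\in[4]$ receives $h_a$ and the three bits $x_{ab}+h_b$, $b\ne a$. Database 5 receives $h_1,\ldots,h_4$. Each database sees four uniform bits.

For each unordered pair $\{a,b\}$, the databases take a fresh common bit $s$. Database 5 returns $\kappa=y_{ab}h_b+y_{ba}h_a+s$. Database $a$ returns

$$y_{ab}(x_{ab}+h_b)+y_{ba}h_a+s=x_{ab}y_{ab}+\kappa,$$

and database $b$ likewise returns $x_{ba}y_{ba}+\kappa$. Since $\kappa$ is uniform, the leader learns the two products and nothing else.

The cost is $20+18=38$ bits, compared with $48$ for the scheme of [1]. As $\rho(2,5)=19/6$, no linear scheme does better.

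### 4.1 Proposed Scheme

Fix a profile $\mathbf n$. It suffices to treat $K=n!$, since blocks can be run with independent randomness. Name the elements by the orderings $\pi=(\pi_1,\ldots,\pi_n)$ of the lanes. Lane $\pi_1$ is the *owner* of $\pi$. Let

$$B_i(\pi)=\{\pi_1,\ldots,\pi_{n_i}\},\qquad Z_i=X_1\circ\cdots\circ X_i .$$

**Grouping the Elements:** For hop $i$, put $g_i=n_i-n_{i+1}+1$. The *group* $c_i(\pi)$ consists of the orderings obtained from $\pi$ by cyclically rotating the entries in the $g_i$ positions $\{1\}\cup[n_{i+1}+1:n_i]$. This partitions the alphabet into $K/g_i$ groups of size $g_i$.

All members of a group $c$ have the same set $B_i$, which we denote by $B_i(c)$, and they have distinct owners. The lanes $\pi_2,\ldots,\pi_{n_{i+1}}$ are not rotated, so they own no member of $c_i(\pi)$.

**Assignment of Randomness:** The randomness $S_i$ consists of one independent uniform symbol $S_i(c)\in\mathbb F_q$ for each group $c$ of hop $i$.

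**Query and Answer Generation:** On hop $i$, each lane $j\in B_i(c)$ carries one symbol for the group $c$. We maintain the invariant

$$Q_{i,j}(c)=\kappa_i(c)+\sum_{\pi\in c:\ \pi_1=j}Z_i(\pi),\tag{7}$$

where the pad $\kappa_i(c)$ does not depend on $j$. The leader establishes (7) for $i=1$ with $\kappa_1(c)=S_1(c)$.

Suppose that (7) holds on hop $i$. The only lane of $B_{i+1}(\pi)$ that owns a member of $c_i(\pi)$ is $\pi_1$, and that member is $\pi$. Therefore,

$$Q_{i,j}(c_i(\pi))=\kappa_i(c_i(\pi))+\mathbb 1\{j=\pi_1\}\,Z_i(\pi),\qquad j\in B_{i+1}(\pi).\tag{8}$$

For a group $c$ of hop $i+1$ and $j\in B_{i+1}(c)$, database $j$ of $E_{i+1}$ sends

$$Q_{i+1,j}(c)=S_{i+1}(c)+\sum_{\pi\in c}X_{i+1}(\pi)\,Q_{i,j}(c_i(\pi)).$$

It has received all these symbols, since $j\in B_{i+1}(\pi)\subseteq B_i(\pi)$ for every $\pi\in c$. Substituting (8) gives (7) on hop $i+1$, with

$$\kappa_{i+1}(c)=S_{i+1}(c)+\sum_{\pi\in c}X_{i+1}(\pi)\,\kappa_i(c_i(\pi)).\tag{9}$$

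**Decoding:** Since $B_{N+1}(\pi)=\{\pi_1,\pi_2\}$, equation (8) gives

$$X_\cap(\pi)=Q_{N,\pi_1}(c_N(\pi))-Q_{N,\pi_2}(c_N(\pi)).\tag{10}$$

Thus the scheme is reliable and linear.

### 4.2 Proof of Privacy

Fix the sets. By (9), each pad is a fresh uniform symbol plus a function of earlier pads. Hence all the pads, over all hops, are independent and uniform.

By (7), different symbols of $Q_{i,j}$ have different pads. So $Q_{i,j}$ is uniform, which proves (3). The pair $(S_1,Q_N)$ is a fixed function of $X_\cap$ and the uniform vector $(\kappa_1,\kappa_N)$, which proves (2).

### 4.3 Communication Cost

Hop $i$ has $K/g_i$ groups, each using $n_i$ lanes. Thus $d_i=\rho_i(\mathbf n)K$, which proves Theorem 1(a). Using different profiles on different blocks approaches any convex combination.

For general $K$, fewer than $n!$ elements are left over. We treat each of them on two lanes, as in [1], at cost $2N$. This is the scheme above for $n=2$, in which every group is a single element. Since $N\le\rho(N,n)\le2N$, the total cost is at most $\min\{\rho(N,n)K+N\,n!,\ 2NK\}$.

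### 4.4 Comparison with the Two-Database Scheme

We now prove Corollary 1. Since $n_{i+1}\ge2$,

$$\rho_i(\mathbf n)=1+\frac{n_{i+1}-1}{n_i-n_{i+1}+1}\ge1+\frac{n_{i+1}-1}{n_i-1}.$$

The $N$ fractions on the right have product $1/(n-1)$. The AM–GM inequality gives $\rho(N,n)\ge N+N(n-1)^{-1/N}$. This is at least $2N-\ln(n-1)$, because $e^{-x}\ge1-x$.

For the upper bounds, take integers $g\ge2$ and $h\in[N]$ with $g^h\le n$. Put $n_i=g^{h-i+1}$ for $2\le i\le h$, and $n_i=2$ for $i>h$. For $i\le h$ we have $n_{i+1}-1\le n_i/g$, so $\rho_i\le g/(g-1)$. Hence

$$\rho(N,n)\le\frac{hg}{g-1}+2(N-h).$$

The two upper bounds follow from the choices $(g,h)=(3,\min\{N,\lfloor\log_3n\rfloor\})$ for $n\ge3$ and $(g,h)=(\lfloor n^{1/N}\rfloor,N)$ for $n\geq 2^N$. For $n=2$ the only profile gives $2N$. ∎

Table 1 lists some values. The scheme of [1] costs $2N$ in every column.

| | $n=2$ | $n=3$ | $n=5$ | $n=10$ | $n=100$ | $n\to\infty$ |
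|---|---|---|---|---|---|---|
| $N=2$ | 4 | 3.5 | 3.17 | 2.75 | 2.21 | 2 |
| $N=3$ | 6 | 5.5 | 5.17 | 4.75 | 3.73 | 3 |
| $N=4$ | 8 | 7.5 | 7.17 | 6.75 | 5.53 | 4 |

*Table 1: The optimal linear cost per element, $\rho(N,n)$, to two decimals.*

## 5 PSI on the Ring: Converse

We show that every linear scheme assigns a profile to each element. Different elements may receive different profiles, and the scheme may code them jointly. The following lemma shows that their costs still add up.

### 5.1 Preliminaries

**Lemma 1.** *Let $F(J,t)$ be defined for $J\subseteq[K]$ and $t\in[0:n]$. Suppose that each $F(J,\cdot)$ is non-decreasing and concave, with $F(J,0)=0$. Let $1\le a_k<b_k\le n$ be integers such that, whenever $k\notin J$,*

$$F(J+k,a_k)\ge F(J,a_k)+1,\qquad F(J+k,t)=F(J,t)\ \text{ for }t\ge b_k.\tag{11}$$

*Then*

$$F([K],n)\ge\sum_{k=1}^K\frac{b_k}{b_k-a_k}.$$

**Proof.** For $t\in[0:n-1]$, let

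$$G(J,t)=(t+1)F(J,t)-tF(J,t+1).$$

We have $G(J,0)=0$, and concavity gives

$$G(J,t)-G(J,t-1)=t\big(2F(J,t)-F(J,t-1)-F(J,t+1)\big)\ge0.$$

Thus $G(J,\cdot)$ is non-negative and non-decreasing. Monotonicity of $F$ gives $G(J,t)\le F(J,n)$. For $k\notin J$, put $\Delta_k(J,t)=G(J+k,t)-G(J,t)$.

*Step 1: One element.* Let $W_k=[a_k:b_k-1]$ and $\lambda_t=\frac1{t(t+1)}$. Since

$$\lambda_tG(J,t)=\frac{F(J,t)}t-\frac{F(J,t+1)}{t+1},$$

telescoping and (11) give $\sum_{t\in W_k}\lambda_t\Delta_k(J,t)\ge1/a_k$. Also, $\sum_{t\in W_k}\lambda_t=1/a_k-1/b_k$. Hence, if $t_k$ is drawn from $W_k$ with probabilities proportional to $\lambda_t$, then

$$\mathbb E\,\Delta_k(J,t_k)\ge\frac{b_k}{b_k-a_k}\qquad\text{for every fixed }J\not\ni k.\tag{12}$$

*Step 2: A coupling.* Let $\xi_1,\ldots,\xi_{n-1}$ be independent exponential variables with rates $\lambda_1,\ldots,\lambda_{n-1}$, and set $t_k=\arg\min_{t\in W_k}\xi_t$. Then $t_k$ has the law used in (12). The minimizer of independent exponentials is independent of their minimum, so $t_k$ is independent of

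$$Y_k=\Big(\min_{t\in W_k}\xi_t,\ (\xi_t)_{t\notin W_k}\Big).$$

Moreover, with probability one,

$$t_k,t_l\in W_k\cap W_l\quad\Longrightarrow\quad t_k=t_l.\tag{13}$$

Relabel the elements so that $a_1\le\cdots\le a_K$. List them by increasing $t_k$, breaking ties by increasing index. Let $J_k$ be the set of elements listed before $k$.

If $k'$ comes immediately after $k$ in this list, then $G(J_k+k,t_k)=G(J_{k'},t_k)\le G(J_{k'},t_{k'})$. Summing along the list, and using $0\le G(J,t)\le F(J,n)$ at its two ends, we obtain

$$\sum_k\Delta_k(J_k,t_k)\le F([K],n).\tag{14}$$

*Step 3: Removing the dependence between $J_k$ and $t_k$.* Let $J_k'=\{l<k:\ t_l<b_k\}$. We claim that $J_k$ and $J_k'$ agree on every $l\ne k$ with $b_l>t_k$.

- Let $l>k$, so that $l\notin J'_k$. If $l\in J_k$, then $a_k\le a_l\le t_l<t_k<\min\{b_k,b_l\}$, which contradicts (13).
- Let $l<k$. If $l\in J_k$, then $t_l\le t_k<b_k$, so $l\in J_k'$. If $l\in J_k'\setminus J_k$, then $a_l\le a_k\le t_k<t_l<\min\{b_k,b_l\}$, which contradicts (13).

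By (11), adding or deleting an element $l$ with $b_l\le t_k$ does not change $G(\cdot,t_k)$. Therefore $\Delta_k(J_k,t_k)=\Delta_k(J_k',t_k)$.

Finally, $J_k'$ is a function of $Y_k$. To see this, take $l<k$. If $b_l\le b_k$, then $l\in J_k'$ always. Otherwise, $l\in J'_k$ exactly when

$$\min_{t\in[a_l:b_k-1]}\xi_t<\min_{t\in[b_k:b_l-1]}\xi_t .$$

The first interval contains $W_k$ and the second is disjoint from it, so this event is determined by $Y_k$.

Thus $J_k'$ is independent of $t_k$, and (12) applies conditionally on $J_k'$. Taking expectations in (14) proves the lemma. ∎

### 5.2 The Case of Linear Schemes

**The Subspaces of a Scheme:** Consider messages that satisfy (4). Throughout, values of the $S_i$ are taken from their supports. Fix values $s_1,\ldots,s_N$. Let $\Phi_i(x)$ be the block-diagonal matrix with blocks $\Phi_{i,j}(x,s_i)$, $j\in[n]$. Write $Q_1(x,s)$ for the first hop when $X_1=x$ and $S_1=s$, and put

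$$\phi_{i,k}=\Phi_i(e_k)-\Phi_i(0),\qquad u(x,s)=Q_1(x,s)-Q_1(0,s_1).$$

A *generator of hop $i$* is an expression

$$v=\phi_{i,k_i}\cdots\phi_{2,k_2}\,u(x,s),$$

where $x\in\{0,e_1,\ldots,e_K\}$, $k_2,\ldots,k_i\in[K]$, and $s$ is any value of $S_1$. Its *label* is $x\circ e_{k_2}\circ\cdots\circ e_{k_i}$, which is zero or a unit vector.

Let $\mathbb L$ be an extension of $\mathbb F_q$ with at least $n$ elements. For $J\subseteq[K]$, let $V_i(J)\subseteq\mathbb L^{d_i}$ be the span of the generators of hop $i$ whose label lies in $\{0\}\cup\{e_k:k\in J\}$. Applying $\phi_{i+1,k}$ multiplies the label entrywise by $e_k$. Hence

$$V_i(J\cup J')=V_i(J)+V_i(J'),\tag{15}$$

$$\phi_{i+1,k}V_i([K]-k)\subseteq V_{i+1}(\emptyset),\qquad V_{i+1}(\{k\})\subseteq V_{i+1}(\emptyset)+\phi_{i+1,k}V_i([K]).\tag{16}$$

**Lemma 2.** *Suppose that (4) holds and that the law of each $Q_{1,j}$ does not depend on $X_1$. Let $h\in[N]$, and suppose that $V_h([K]-k)\ne V_h([K])$ for every $k$. Then there are profiles $\mathbf n(1),\ldots,\mathbf n(K)$ for $h$ hops such that*

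$$d_i\ge\sum_{k=1}^K\rho_i(\mathbf n(k)),\qquad i\in[h].$$

**Proof.** Choose distinct $\theta_1,\ldots,\theta_n\in\mathbb L$. On each space $\mathbb L^{d_i}$, let $\Theta$ multiply the coordinates of lane $j$ by $\theta_j$. The maps $\phi_{i,k}$ are block-diagonal, so they commute with $\Theta$.

For a subspace $V$, define the Krylov spaces

$$V^{[0]}=\{0\},\qquad V^{[t]}=V+\Theta V+\cdots+\Theta^{t-1}V.$$

We use three of their properties.

1. The dimension of $V^{[t]}$ is non-decreasing and concave in $t$. Indeed, for $t\ge1$, $\Theta$ induces a surjection $V^{[t]}/V^{[t-1]}\to V^{[t+1]}/V^{[t]}$.
2. If $U^{[t]}=V^{[t]}$ for some $t\ge1$, then equality holds for all larger $t$. Indeed, $V^{[t+1]}=V^{[t]}+\Theta V^{[t]}$.
3. The space $V^{[n]}$ is the sum of the projections of $V$ onto the $n$ lanes. This follows from Lagrange interpolation at $\theta_1,\ldots,\theta_n$.

Put $n_1(k)=n$, and for $i\in[h]$ define

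$$n_{i+1}(k)=\min\big\{t\ge1:\ V_i([K]-k)^{[t]}=V_i([K])^{[t]}\big\}.\tag{17}$$

We prove by induction on $i\in[h]$ that

$$V_i(\{k\})^{[t]}=V_i(\emptyset)^{[t]}\qquad\text{for all }t\ge n_i(k).\tag{18}$$

Together with (15), this also shows that $n_{i+1}(k)$ exists and is at most $n_i(k)$.

For $i=1$ we use privacy. For each $s$ and $j$, there is an $s'$ with $Q_{1,j}(e_k,s)=Q_{1,j}(0,s')$. Hence $V_1(\{k\})$ and $V_1(\emptyset)$ have the same projection onto each lane. Properties 3 and 2 give (18).

For the induction step, let $t=n_{i+1}(k)$. By (16), (17) and commutation with $\Theta$,

$$\begin{aligned}V_{i+1}(\{k\})^{[t]}&\subseteq V_{i+1}(\emptyset)^{[t]}+\phi_{i+1,k}\big(V_i([K])^{[t]}\big)\\&=V_{i+1}(\emptyset)^{[t]}+\phi_{i+1,k}\big(V_i([K]-k)^{[t]}\big)=V_{i+1}(\emptyset)^{[t]}.\end{aligned}$$

The reverse inclusion is trivial, and property 2 extends the equality to larger $t$. This proves (18).

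The hypothesis on $V_h$ says that $n_{h+1}(k)\ge2$. Thus $n=n_1(k)\ge\cdots\ge n_{h+1}(k)\ge2$.

Now fix $i\in[h]$, and set

$$F(J,t)=\dim V_i(J)^{[t]},\qquad a_k=n_{i+1}(k)-1,\qquad b_k=n_i(k).$$

The second condition in (11) follows from (15) and (18). For the first, suppose that $V_i(J+k)^{[a_k]}=V_i(J)^{[a_k]}$ for some $J\not\ni k$. Adding $V_i([K]-k)^{[a_k]}$ to both sides contradicts the minimality in (17). So Lemma 1 applies, and

$$d_i\ge F([K],n)\ge\sum_{k=1}^K\frac{n_i(k)}{n_i(k)-n_{i+1}(k)+1}.$$

Lowering each $n_{h+1}(k)$ to $2$ can only decrease the right side, and it turns the sequences into profiles. ∎

**Proof of Theorem 1(b).** Fix $X_i=x_i$ and $S_i=s_i$ for $i\ge2$. By (4), $Q_N$ equals $\Phi_N(x_N)\cdots\Phi_2(x_2)Q_1$ plus a vector that does not depend on $(X_1,S_1)$. Subtract the decoding identities (5) for $(X_1,S_1)=(x,s)$ and $(0,s_1)$. This gives

$$D\,\Phi_N(x_N)\cdots\Phi_2(x_2)\,u(x,s)+\delta(x,s)-\delta(0,s_1)=x\circ x_2\circ\cdots\circ x_N.$$

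For each $i\ge2$ in turn, take the difference between $x_i=e_{k_i}$ and $x_i=0$. The $\delta$ terms cancel, and we obtain

$$D\,\phi_{N,k_N}\cdots\phi_{2,k_2}\,u(x,s)=x\circ e_{k_2}\circ\cdots\circ e_{k_N}.\tag{19}$$

Thus $D$ maps each generator of hop $N$ to its label. The $k$th row of $D$ therefore vanishes on $V_N([K]-k)$ but not on $V_N([K])$. Apply Lemma 2 with $h=N$ and divide by $K$. ∎

**Remark 1.** For binary schemes whose encoders are linear in the usual sense, the decoder (5) need not be assumed. Suppose that $q=2$, the $S_i$ are uniform binary vectors, and $Q_1=AX_1+HS_1$. Suppose also that $\Phi_{i,j}$ does not depend on $S_i$ and that $\psi_{i,j}$ is affine in $S_i$.

Given $X_1=x$, $S_1=s$ and $y=(X_2,\ldots,X_N)$, the vector $Q_N$ is then uniform on a coset $\Phi(y)(Ax+Hs)+\psi(y)+U(y)$ of a subspace $U(y)$. By (2) at $x=0$, the coset $\Phi(y)Hs+\psi(y)+U(y)$ does not depend on $y$, and so neither does $U=U(y)$. By (2) at $x=e_k$, there are fixed vectors $v_k,w_k$ with

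$$\Phi(y)Ae_k\equiv v_k+X_2(k)\cdots X_N(k)\,w_k\pmod U.$$

Hence, modulo $U$, the vector $Q_N$ is $\sum_kX_\cap(k)w_k$ plus a function of $(x,s)$. Reliability at $x=\mathbf 1$ forces the $w_k$ to be linearly independent modulo $U$. Any $D$ with $DU=0$ and $Dw_k=e_k$ gives (5).

**Remark 2.** Over large fields, (5) cannot be dropped if the cost is counted in symbols. For a prime $q>N$, the entities can add up the vectors $\mathbf 1-X_i$, with one pad for every $n-1$ elements, and finish with a randomized zero test as in [3]. The first $N-1$ hops then cost about $n/(n-1)$ symbols per element. For $N\ge3$ this saves nothing in bits, since each symbol has more than two bits.

### 5.3 The Case of Arbitrary Schemes

We prove Theorem 2 by a standard cut-set argument. Fix values of all the $S_i$.

First let $X_l=\mathbf 1$ for all $l\ne2$, so that the output is $X_2$. For $i\ge2$, the entities $E_{i+1},\ldots,E_N,E_1$ hear from the others only through hop $i$. The messages on that hop therefore determine $X_2$, and they have at least $K$ bits.

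Next let $X_2=\cdots=X_N=\mathbf 1$. We claim that the messages sent by $E_1$ determine $X_1$. Suppose that two inputs $x,x'$, with $x(k)=1$ and $x'(k)=0$, produce the same sent messages. They then also produce the same received messages. Call this common transcript $w$.

Change $X_2$ to $\mathbf 1-e_k$. For $X_1=x'$ the output is unchanged. By (2), some values of $S_2,\ldots,S_N$ again produce $w$, with the same value of $S_1$. Along $w$, the leader acts identically on $x$ and $x'$, so these values also produce $w$ for $X_1=x$. The leader then outputs $x$ instead of $x-e_k$, which contradicts (1).

So $E_1$ also sends at least $K$ bits, and the total is at least $NK$. ∎

## 6 DOFSP on the Ring

### 6.1 Scheme Description

As in [1], round $r$ examines $\mathcal I_r$ with fresh randomness.

**The Scheme of Theorem 3(a):** On $\mathcal I_r$, run the first $N-1$ hops as in Section 4, with a profile that attains $\rho(N-1,n)$. By (10), for each $k\in\mathcal I_r$ two specified databases of $E_N$ then hold symbols $y_k^+$ and $y_k^-$ with $y_k^+-y_k^-=Z_{N-1}(k)$.

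Database $j$ of $E_N$ sums the terms $X_N(k)y_k^+$ and $-X_N(k)y_k^-$ that are assigned to it. It returns this sum plus $\sigma_j$, where $(\sigma_1,\ldots,\sigma_n)$ is uniform among vectors with sum zero. The $n$ answers are uniform subject to their sum being the number of ones in $X_\cap(\mathcal I_r)$. The leader recovers this number because $q>\mu_r$.

When the number is positive, $E_1$ signals the databases of $E_N$. For each $k\in\mathcal I_R$ it then receives $X_N(k)y_k^++\sigma_k'$ and $X_N(k)y_k^-+\sigma_k'$, where $\sigma'_k$ is fresh and uniform. This pair is uniform subject to its difference being $X_\cap(k)$.

**The Scheme of Theorem 3(b):** In round $r$, run the PSI scheme of Section 4 on $\mathcal I_r$ over $\mathbb F_2$. Stop at the first non-zero output.

**Proof of Privacy:** In both schemes, each database receives independent uniform symbols until the search stops, apart from the final signal. The leader's answers are uniform subject to the values just described. These values are zero before round $R$, and in round $R$ they are determined by $\mathcal P^*$.

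**Communication Cost:** By Section 4.3, round $r$ of the first scheme costs at most $\rho(N-1,n)\mu_r+N\,n!+n$ symbols. The final exchange costs $n+2\mu_R$. Round $r$ of the second scheme costs at most $\min\{\rho(N,n)\mu_r+N\,n!,\ 2N\mu_r\}$ bits. Summing over $r\le R$ proves parts (a) and (b).

### 6.2 Converse

Take any linear search scheme and fix $R\le T$. Restrict all sets to the $m$ elements of $\mathcal I_1\cup\cdots\cup\mathcal I_R$. Concatenate the messages of the first $R$ rounds, computing them by the rules of the scheme even if the search would have stopped earlier. The concatenated messages satisfy (4).

When $X_N=0$, all rounds are run for every $X_1$. Privacy then implies that the law of each concatenated $Q_{1,j}$ does not depend on $X_1$.

Let $k\in\mathcal I_r$ with $r\le R$, and suppose that $X_N\in\{0,e_k\}$. The search reaches round $r$, and the decoder of that round reveals $X_\cap(k)$, either as an entry or as the number of ones. So there are a row vector $D_k$ and a function $\delta_k$ such that

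$$D_kQ_N+\delta_k(X_1,S_1)=X_\cap(k)\qquad\text{whenever }X_N\in\{0,e_k\}.$$

The derivation of (19) with $k_N=k$ uses only these two values of $X_N$. It shows that $D_k\phi_{N,k}$ maps each generator of hop $N-1$ to the $k$th entry of its label.

Thus the hypothesis of Lemma 2 holds with $h=N-1$ and alphabet size $m$. Summing its conclusion over $i\in[N-1]$ shows that the queries of the first $R$ rounds have at least $\rho(N-1,n)\,m$ symbols. This proves Theorem 3(c). ∎

## 7 Conclusion

We determined how far the ring PSI scheme of [1] can be improved by linear coding. It is an optimal linear scheme for $n=2$. For every $n\ge3$ and large $K$, the optimal linear cost is strictly smaller, and equals $\rho(N,n)$ symbols per element. With many databases the binary cost is halved, and no scheme can do better. Linear schemes need exponentially many databases in $N$ for any constant-factor saving. The same function $\rho$ gives the optimal query cost of linear search for DOFSP with large level sets.

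Several questions remain open. For fixed $n$ and large $K$, we place the optimal PSI cost of nonlinear schemes only between $N$ and $\rho(N,n)$ bits per element. Our general scheme uses blocks of $n!$ elements, and Example 1 shows that shorter blocks can suffice. For DOFSP, our bounds on the total cost differ by $2\mu_R+O(R)$ symbols, and our search does not benefit from additional databases when all level sets are small. Finally, we have not treated colluding databases or schemes that exploit public set sizes.
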